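# Transitions toward Quantum Chaos: Recovering the Unperturbed Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what the level statistics of a Hamiltonian plus a Gaussian random matrix reveal about the unperturbed spectrum. At zero coupling, essentially different spectra can share their form factor. We prove that the perturbation removes this ambiguity. In all three universality classes, the form factor as a function of the coupling determines every finite non-degenerate spectrum up to shift and reflection. In the unitary class, one non-zero coupling suffices. For finite mixtures of such spectra, the classes differ. In the orthogonal class, the spacing distribution along the transition determines the mixture up to the same symmetries, whereas in the other two no fixed order of correlations suffices for all mixtures. For bounded ensembles, we identify exactly the information carried by the unitary form factor. Finally, for every $k$, we construct ensembles whose first $k$ correlation functions equal those of a Poisson or Gaussian initial condition at every coupling, although their spacing ratios are distributed differently even for infinitely many levels.

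## 1 Introduction

A measured spectrum rarely belongs to the simple system one would like to understand. The levels of a mean field are mixed by a residual interaction, and those of an integrable billiard by a deformation of its boundary. Since the work of Rosenzweig and Porter [1] and Dyson [2], such situations have been modeled by adding a Gaussian random matrix to an unperturbed Hamiltonian. Often the coupling can be tuned, and the level statistics are then available as a function of it. This suggests running the model backward. How much of the unperturbed spectrum can be read off from the transition?

At zero coupling, the question is an old one. The form factor records the differences of the levels, and recovering a set from its differences is the phase problem of crystallography [3]. It has no unique solution. For example [4], the spectra

$$\{0,1,4,10,12,17\}\qquad\text{and}\qquad\{0,1,8,11,13,17\}\tag{1.1}$$

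have the same differences, but are not related by a shift or a reflection. Such sets are called homometric. Their structure is described in Ref. [5], and conditions for uniqueness are given in Ref. [6].

For non-zero coupling, the literature deals mainly with the direct problem. French, Kota, Pandey and Tomsovic [7] derived a hierarchy in which the change of the $k$-level correlations involves those of order $k+1$. Guhr [8] showed that the generating function of each order nevertheless obeys a diffusion equation of its own, for arbitrary initial conditions. Exact formulae for the unitary class were also obtained by Brézin and Hikami [9] and by Kunz and Shapiro [10]. The inverse problem has been treated for the macroscopic level density [11], but to our knowledge not for the fluctuations. The two descriptions just mentioned point in opposite directions. By the hierarchy, initial correlations of every order enter the two level function. By Guhr's formula, Eq. (3.42) of Ref. [8], they do so in the unitary class only through a function of two variables.

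In this work, we show that the answer depends on the kind of initial condition. A single finite non-degenerate spectrum is determined by the form factor along the transition, up to shift and reflection (Theorems 1 and 2). Finite mixtures of such spectra are determined in the same sense in the orthogonal class, but in general not in the unitary and symplectic ones (Theorems 3 and 4). For bounded ensembles, the unitary form factor contains exactly one function of one variable from each order of initial correlations (Theorem 5). Finally, no finite number of correlation functions identifies the Poisson or the Gaussian ensembles, even if the entire transition is observed (Theorem 6). This complements the result of Bourgade and Huang [12] that the complete hierarchy of loop equations characterizes the Gaussian bulk statistics. It also differs from the mimicry studied by Lagarias and Rodgers [13], where all orders agree, but only for band-limited test functions.

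The positive results rest on one observation. At non-zero coupling, each level difference acquires a weight which records the distances of all other levels from the midpoint of the pair. The negative results combine Guhr's diffusion equation with the classical determinant criterion for rational interpolation.

The model and the weights are introduced in Section 2. Single spectra are reconstructed in Section 3. Section 4 deals with finite mixtures and Section 5 with general ensembles. Section 6 contains a discussion, and the longer calculations are collected in the Appendix.

## 2 The Transition and its Observables

We fix the notation in Section 2.1. The weights are derived for all three classes in Section 2.2, and the exact unitary result is recalled in Section 2.3.

### 2.1 Model

We consider

$$H=H^{(0)}+\sqrt t\,H^{(1)},\tag{2.1}$$

where $H^{(1)}$ is independent of $H^{(0)}$ and has a density proportional to $\exp(-\operatorname{tr}(H^{(1)})^2/2)$. It belongs to the Gaussian Orthogonal, Unitary or Symplectic Ensemble (GOE, GUE, GSE), with $\beta=1,2,4$, respectively. We put $\theta=\beta/2$. Kramers doublets are counted once, in the trace as well. The coupling $t$ is proportional to the squared transition parameter of Ref. [8].

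Let $a_1\le\dots\le a_N$ be the levels of $H^{(0)}$ and $x_1\le\dots\le x_N$ those of $H$, with $N\ge2$. Our observables are the $k$-level correlation functions $R_k$ of the $x_i$, and

$$K(s,t)=\Big\langle\sum_{i,j}e^{s(x_i-x_j)}\Big\rangle,\qquad P(r,t)=\Big\langle\sum_{i<N}\delta(r-x_{i+1}+x_i)\Big\rangle .\tag{2.2}$$

We call $K$ the form factor; the usual one is obtained for imaginary $s$. The function $P$ is the nearest neighbor spacing distribution. Both are taken on the original energy scale.

Two spectra are *congruent* if they differ by a shift, possibly combined with a reflection. Congruent spectra have the same $K$ and $P$. We say that an equality holds *along the transition* if it holds for all $t$ in some interval $0<t<t_0$.

### 2.2 Expansion in the Coupling

Let $a$ be non-degenerate, and write $\Delta(a)=\prod_{i>j}(a_i-a_j)$. The radial part of one half of the matrix Laplacian is

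$$\mathcal L=\frac12\sum_i\partial_i^2+\theta\sum_{i\ne j}\frac{1}{a_i-a_j}\,\partial_i,\qquad \partial_i=\frac{\partial}{\partial a_i}.\tag{2.3}$$

Suppose that a function $F$ of the ordered levels is smooth near $a$ and grows at most exponentially. Taylor expansion of the Gaussian average gives the asymptotic series

$$\langle F(x)\rangle\sim\sum_{n\ge0}\frac{t^n}{n!}\,\mathcal L^nF(a)\qquad(t\to0).\tag{2.4}$$

For a symmetric polynomial $F$, the series terminates and is exact.

**Lemma 1.** *Let $\mathcal V\subset\mathbb R^N$ be a finite set of vectors of equal length, and let $\nu(a)$ be real weights on finitely many non-degenerate spectra. Suppose that $\sum_a\nu(a)\sum_{v\in\mathcal V}\langle e^{s\,v\cdot x}\rangle_a=0$ for all real $s$ along the transition. Then, for every real $d$ and all small $u$,*

$$\sum_a\nu(a)\sum_{v\in\mathcal V,\ v\cdot a=d}\left(\frac{\Delta(a+uv)}{\Delta(a)}\right)^{\theta}=0 .\tag{2.5}$$

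*Proof.* With the operator $T=\Delta^{-\theta}(v\cdot\nabla)\Delta^{\theta}$, we have

$$e^{-s\,v\cdot a}\,\mathcal L\,e^{s\,v\cdot a}=\tfrac12s^2|v|^2+sT+\mathcal L .$$

Hence the series (2.4) for $F=e^{s\,v\cdot x}$ is

$$e^{ts^2|v|^2/2}\,e^{s\,v\cdot a}\sum_{n\ge0}\frac{t^n}{n!}(sT+\mathcal L)^n1 .$$

The first factor is common to all terms and can be removed. The functions $s^me^{sd}$ are linearly independent, so the total coefficient of $t^ns^ne^{sd}$ vanishes. Each term contributes $T^n1/n!$ to it, which is the $n$-th Taylor coefficient of $(\Delta(a+uv)/\Delta(a))^\theta$. ∎

The level density corresponds to the unit vectors $e_i$, the form factor to the vectors $e_i-e_j$ with $i\neq j$, and the spacing distribution to the vectors $e_{i+1}-e_i$. For a pair $i\ne j$, we put $d=a_i-a_j$, $c=(a_i+a_j)/2$ and $p=u+d/2$. Its weight is

$$W_{ij}(u)=\frac{\Delta(a+ue_i-ue_j)}{\Delta(a)}=\frac{2p}{d}\,V_{ij}(p^2),\qquad V_{ij}(y)=\prod_{l\ne i,j}\frac{y-(a_l-c)^2}{d^2/4-(a_l-c)^2}.\tag{2.6}$$

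The zeros of $V_{ij}$ are the squared distances of the other levels from the midpoint $c$. By Lemma 1, the form factor along the transition determines the functions

$$\Phi_d(u)=\sum_{a_i-a_j=d}W_{ij}(u)^\theta,\qquad d>0 .\tag{2.7}$$

At zero coupling, one knows only the multiplicities $\Phi_d(0)$.

### 2.3 Unitary Case

For the GUE and a symmetric function $F$, one has the formula (Eq. (2.8) of Ref. [10], see also Ref. [9])

$$\langle F(x)\rangle=\frac1{\Delta(a)}\int F(y)\,\Delta(y)\prod_{i}\frac{e^{-(y_i-a_i)^2/2t}}{\sqrt{2\pi t}}\,dy_i .\tag{2.8}$$

Completing the square and using that $\Delta$ is harmonic, we recover the known result

$$K(s,t)=N+e^{ts^2}\sum_{i\ne j}e^{s(a_i-a_j)}\,W_{ij}(st).\tag{2.9}$$

## 3 Reconstruction of a Single Spectrum

Section 3.1 treats the form factor in all three classes. In Section 3.2, we show that much less data suffice for the GUE.

### 3.1 Form Factor

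**Theorem 1.** *Let $a$ and $a'$ be non-degenerate spectra of $N$ levels which are not congruent. In each of the three classes, there are at most finitely many $t$ at which their form factors agree as functions of $s$.*

*Proof.* The Taylor coefficients of $K$ in $s$ are polynomials in $t$. Agreement for infinitely many $t$ thus implies agreement for all $t$, and hence equality of all functions (2.7). We show that the two largest differences $d$ then force congruence.

The largest difference belongs to a single pair. We shift both spectra so that this pair is $\pm h$. Define

$$\Pi_c(p)=\prod_{l=1}^N\big(p^2-(a_l-c)^2\big),$$

and define $\Pi_c'$ likewise for $a'$. For a pair with difference $d$ and midpoint $c$, Eq. (2.6) shows that $W_{ij}^\theta$ and $\Pi_c$ determine each other. Therefore $\Pi_0=\Pi_0'$.

Let $\rho<h$ be the largest modulus of an inner level. It is the same for both spectra. If there is no inner level, or if $\rho=0$, we are done. Otherwise, the second largest difference is $h+\rho$. It can be realized only by the pairs $(h,-\rho)$ and $(\rho,-h)$, with midpoints $\pm c$, where $c=(h-\rho)/2>0$. The number of these pairs that are present is $\Phi_{h+\rho}(0)$.

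If one pair is present, we reflect the spectra so that its midpoint is $+c$ in both. Then $\Pi_c=\Pi_c'$.

If both are present, with weights $W_\pm$, we know the sum $W_+^\theta+W_-^\theta$. We also know the product $W_+^\theta W_-^\theta$, because it equals unity at $u=0$ and

$$\Pi_c(p)\,\Pi_{-c}(p)=\Pi_0(p+c)\,\Pi_0(p-c).\tag{3.1}$$

A quadratic equation has at most two roots in the ring of power series. Thus the two weights are known up to their order. A reflection of $a'$ exchanges them and preserves $\Pi_0'$, so we may again assume $\Pi_c=\Pi'_c$.

Now put $g(z)=\prod_l(z-a_l)/(z-a'_l)$. The two equalities say that

$$g(z)\,g(-z)=1,\qquad g(z)\,g(2c-z)=1 .$$

Hence the rational function $g$ has the period $2c\neq0$. It is therefore constant, and $a=a'$. ∎

For the spectra (1.1), the largest difference is already decisive. The first has a level at distance $3/2$ from its midpoint $17/2$, and the second has none.

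### 3.2 One Coupling and Level Repulsion

For the GUE, the spacing distribution vanishes quadratically at the origin. We define the repulsion coefficient $\omega(t)=\lim_{r\to0}P(r,t)/r^2$.

**Theorem 2.** *For the GUE, two non-degenerate spectra of $N$ levels are congruent if either of the following holds.*

*(i) Their form factors agree at a single coupling $t>0$.*

*(ii) Their repulsion coefficients agree along the transition. This is true in particular if their spacing distributions do.*

*Proof.* The proof of Theorem 1 shows that it suffices to recover the functions $\Phi_d$. In case (i), they can be read off from Eq. (2.9), since the functions $s^me^{sd}$ are linearly independent.

For case (ii), write $V_d(y)=\sum_{a_i-a_j=d}V_{ij}(y)=\sum_mv_{d,m}\,y^m$. In Appendix A, we find

$$\omega(t)=\frac1{\pi t^{3/2}}\sum_{d>0}e^{-d^2/4t}\sum_m(-1)^m\,\Gamma(m+\tfrac32)\,v_{d,m}\,t^m .\tag{3.2}$$

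The functions $t^me^{-d^2/4t}$ are linearly independent on every interval. Thus $\omega$ determines all $v_{d,m}$, and hence all $\Phi_d$. ∎

## 4 Finite Mixtures of Spectra

We now let $H^{(0)}$ take finitely many non-degenerate spectra of $N$ levels, with arbitrary probabilities. The orthogonal case is solved in Section 4.1. A criterion for two ensembles to be indistinguishable is derived in Section 4.2 and applied to the other two classes in Section 4.3.

### 4.1 Orthogonal Case

For the GOE, the weights enter through their square roots. The branch points keep different spectra apart.

**Theorem 3.** *For the GOE, consider two finite mixtures of non-degenerate spectra of $N$ levels.*

*(i) If their spacing distributions, or their form factors, agree along the transition, they give the same probability to every congruence class.*

*(ii) If their level densities agree along the transition, they are equal.*

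*Proof.* For (i), choose one representative of each congruence class, and let $\nu$ be the difference of the two mixtures. Lemma 1 and Eq. (2.6) give, for each $d>0$,

$$\sum_a\nu(a)\sum_{a_i-a_j=d}\sqrt{V_{ij}(p^2)}=0\tag{4.1}$$

near $p=d/2$, where every root is chosen to equal $1$. The inner sum runs over all pairs for the form factor, and over neighboring pairs for the spacing distribution.

To each term we attach the set $E$ of positive numbers which occur exactly once among the distances $|a_l-c|$, $l\ne i,j$. No distance occurs more than twice. Analytic continuation around a point $p=\eta>0$ therefore changes the sign of precisely those terms with $\eta\in E$. By adding or subtracting the continued identity, for one $\eta$ after another, we see that Eq. (4.1) holds separately for the terms with each given $E$.

Suppose $\nu\ne0$. Take a spectrum $a$ of largest diameter with $\nu(a)\neq0$, and consider its pair $(a_2,a_1)$. The corresponding set $E$ has $N-2$ elements, all larger than $d/2$. Any term with the same $d$ and $E$ belongs to a shift of a spectrum

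$$\{-d/2,\,d/2\}\cup\{\sigma_\eta\,\eta:\eta\in E\},\qquad\sigma_\eta=\pm1 .$$

Unless all signs are equal, this spectrum has a larger diameter than $a$, which is excluded. If they are equal, it is congruent to $a$. The terms with this $d$ and $E$ thus add up to a positive integer multiple of $\nu(a)\sqrt{V_{21}}$. This is a contradiction.

For (ii), let $\nu$ be the difference of the mixtures themselves. Lemma 1 gives, for every real $b$,

$$\sum_{a\ni b}\nu(a)\prod_{a_l\ne b}\Big(1+\frac{u}{b-a_l}\Big)^{1/2}=0 .$$

Different spectra have different sets of branch points, and the same continuation argument yields $\nu=0$. ∎

### 4.2 Indistinguishable Ensembles

The generating function of order $k$ in Ref. [8] is, for a fixed spectrum, of the form

$$Z(a;z)=\prod_{j=1}^N\varphi(a_j),\qquad\varphi(y)=\prod_\mu(z_\mu-y)^{\kappa_\mu}.\tag{4.2}$$

The variables $z_\mu$ come in $k$ groups. The exponents in each group are $(1,-\frac12,-\frac12)$ for the GOE, $(1,-1)$ for the GUE, and $(1,1,-2)$ for the GSE. We take the $z_\mu$ real and to the right of all levels. The diffusion equation is equivalent to the identity

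$$\mathcal LZ=\mathcal DZ,\qquad\mathcal D=-\sum_\mu\frac{\theta}{2\kappa_\mu}\frac{\partial^2}{\partial z_\mu^2}-\sum_{\mu\ne\mu'}\frac{\kappa_{\mu'}}{z_\mu-z_{\mu'}}\frac{\partial}{\partial z_\mu}.\tag{4.3}$$

Here $\mathcal D$ is a deformed Calogero–Moser operator [14]. A direct verification is given in Appendix B.

**Lemma 2.** *Let $\nu$ be a finite signed measure on a compact set of non-degenerate spectra. If $\int Z\,d\nu=0$ for all such $z$, then the $\nu$-averages of $R_1,\dots,R_k$ vanish for every $t\ge0$.*

*Proof.* By Eq. (4.3), $\int\mathcal L^nZ\,d\nu=\mathcal D^n\int Z\,d\nu=0$ for distinct $z_\mu$. By continuity, the left hand side vanishes for coinciding $z_\mu$ as well.

In each of the first $l\le k$ groups, differentiate once with respect to a variable of exponent $1$. Then set all variables of the $m$-th group equal to $\zeta_m$, for $m=1,\dots,k$. Since the exponents of a group sum to zero, this turns $Z$ into $\prod_{m\le l}\sum_j(\zeta_m-a_j)^{-1}$. Expanding in the $1/\zeta_m$, we find that $\nu$ annihilates $\mathcal L^nF$ whenever $F$ is a product of at most $k$ power sums.

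By Eq. (2.4), all moments of the averaged measures $\sum_{i_1,\dots,i_l}\delta_{(x_{i_1},\dots,x_{i_l})}$ vanish for $l\le k$. These measures have Gaussian tails, so they vanish themselves. The terms with repeated indices are removed by induction on $l$. ∎

To find such measures, we use the classical criterion for rational interpolation. For an index set $S$, let $b_S$ be the corresponding subvector of $b$, and let $\epsilon_S=(-1)^{\sum_{j\in S}j}$.

**Lemma 3.** *Let $g$ be a ratio of polynomials of degree at most $n$, whose denominator does not vanish at $b_1,\dots,b_{2n+2}$. Then*

$$\sum_{|S|=n+1}\epsilon_S\,\Delta(b_S)\,\Delta(b_{S^c})\prod_{j\in S}g(b_j)=0 .\tag{4.4}$$

*Proof.* Consider the square matrix with the rows $(1,b_j,\dots,b_j^n,\,g(b_j),\dots,b_j^ng(b_j))$. The coefficients of the numerator and the denominator of $g$ supply a null vector. Equation (4.4) is the Laplace expansion of the vanishing determinant. ∎

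### 4.3 Unitary and Symplectic Case

**Theorem 4.** *Let $n=k$ for the GUE and $n=2k$ for the GSE. For every $N\ge n+1$, there are two finite mixtures of non-degenerate spectra of $N$ levels which have no congruence class in common, but have the same $R_1,\dots,R_k$ for every $t\ge0$.*

*Proof.* Fix $b_1<\dots<b_{2n+2}$. Choose $n+1$ of these levels with probability proportional to $\Delta(b_S)\Delta(b_{S^c})$, and add $N-n-1$ further levels which are kept fixed. The first mixture uses only the sets with $\epsilon_S=1$, the second only those with $\epsilon_S=-1$.

Equation (4.4) with $g=1$ shows that the two normalizations agree. In these two classes, $\varphi$ is a ratio of polynomials of degree $n$. Equation (4.4) with $g=\varphi$ thus gives the hypothesis of Lemma 2. If all levels are taken to be distinct powers of two, all their differences are distinct, and no two of the spectra are congruent. ∎

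For the GUE, the condition $N\ge k+1$ is optimal, because $R_N$ at $t=0$ is the ensemble itself. The smallest example, with $k=1$ and $b=(0,1,2,3)$, is the pair of mixtures

$$\tfrac12\{0,2\}+\tfrac12\{1,3\}\qquad\text{and}\qquad\tfrac18\{0,1\}+\tfrac18\{2,3\}+\tfrac38\{1,2\}+\tfrac38\{0,3\}.$$

Their level densities coincide throughout the transition toward the GUE. By Theorem 3, they do not coincide along the transition toward the GOE.

## 5 General Ensembles

Section 5.1 determines the information contained in the unitary form factor. In Section 5.2, we construct imitations of the Poisson and the Gaussian ensembles.

### 5.1 Content of the Form Factor

For $y>0$, we define

$$J_n(y)=\sum_{|S|=n}\int_{-\infty}^{\infty}dx\,\prod_{j\in S}\frac1{(x-a_j)^2+y^2}.\tag{5.1}$$

Up to normalization, the ensemble average of $J_n$ is the initial $n$-level function, smoothed with Lorentzians of width $y$ and integrated along the diagonal.

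**Theorem 5.** *For the GUE, two ensembles of $N$ levels with bounded support have the same form factor along the transition if and only if they have the same averages of $J_n(y)$ for all $n=2,\dots,N$ and $y>0$. Degenerate spectra are allowed.*

*Proof.* Put $\mu_m(u)=\sum_{i\ne j}(a_i-a_j)^mW_{ij}(u)$. This is a polynomial in $u$ and $a$, since its product with $\Delta(a)$ is an antisymmetric polynomial in $a$. Equation (2.9) reads

$$e^{-ts^2}\big(K(s,t)-N\big)=\sum_m\mu_m(st)\,\frac{s^m}{m!}.$$

Comparing coefficients of $s$ and $t$ shows that the averaged form factor and the averaged $\mu_m(u)$ determine each other.

In Appendix C we show, with $w=2\mathrm iy$ and $y$ large, that

$$\sum_{m\ge0}\frac{\mu_m(u)}{w^{m+1}}=-\frac{w(w+2u)}{2\pi\mathrm i}\sum_{n=2}^N\big(-u(w+u)\big)^{n-2}J_n(y).\tag{5.2}$$

Substituting $x=yx'$ in Eq. (5.1) shows that $J_n$ has an expansion in $1/y$ with polynomial coefficients, which converges uniformly for bounded $a$ and large $y$. Both formulae therefore extend to degenerate spectra by continuity, and may be averaged.

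Since $u$ is arbitrary, the averaged right hand side of Eq. (5.2) determines each averaged $J_n(y)$ for large $y$. Analyticity in $y$ then determines it for all $y>0$. The converse is immediate from Eq. (5.2). ∎

### 5.2 Imitating the Poisson and the Gaussian Ensembles

Theorem 4 cannot extend to the GOE, but the obstruction disappears for continuous ensembles. By a Poisson ensemble we mean $N$ independent levels with a fixed continuous probability density. We put $M=6k+2$. For a function $\psi$ of $M$ variables, we consider the statistic

$$O=\frac1N\sum_{i=1}^{N-M-1}\psi\left(\frac{a_{i+1}-a_i}{a_{i+M+1}-a_i},\dots,\frac{a_{i+M}-a_i}{a_{i+M+1}-a_i}\right).\tag{5.3}$$

It depends only on ratios of nearby spacings, and thus needs no unfolding.

**Theorem 6.** *Fix $k$, and let the initial ensemble be a Poisson ensemble, the GOE, the GUE or the GSE. There are a smooth bounded $\psi$, a constant $c_0>0$, and for each $N$ a second initial ensemble, with the following properties.*

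*(i) The two ensembles have the same $R_1,\dots,R_k$ for every $t\ge0$, whichever of the three classes $H^{(1)}$ belongs to.*

*(ii) Their averages of $O$ differ by at least $c_0$ for all large $N$.*

*Proof.* We first construct $\psi$. Let $B\subset\{0<\xi_1<\dots<\xi_M<1\}$ be a box, that is, a product of closed intervals of positive length, on which

$$\xi_2-\xi_1<\xi_1,\qquad\xi_2-\xi_1<\xi_3-\xi_2 .\tag{5.4}$$

In every class, the logarithmic derivative $\varphi'/\varphi$ is a ratio of polynomials of degree at most $3k$. We apply Lemma 3 to it, with $n=3k$. Writing $\partial_S=\prod_{j\in S}\partial/\partial\xi_j$, we obtain

$$\sum_{|S|=3k+1}\epsilon_S\,\Delta(\xi_S)\Delta(\xi_{S^c})\,\partial_S\prod_{j=1}^M\varphi(\xi_j)=0 .\tag{5.5}$$

For a smooth real function $\chi$ supported in the interior of $B$, define

$$\psi=\sum_{|S|=3k+1}\epsilon_S\,\partial_S\Big[\Delta(\xi_S)\Delta(\xi_{S^c})\prod_{j=1}^M\partial_j^{\,3k+1}\chi\Big].\tag{5.6}$$

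The differential operator acting on $\chi$ has a non-zero principal symbol on $B$. We can thus choose $\chi$ so that $\psi\not\equiv0$ and $|\psi|\le1$. For all three classes and all $z_\mu>1$, we have

$$\int\psi(\xi)\prod_{j}\varphi(\xi_j)\,d\xi=0,\qquad\int\psi(\xi)\,d\xi_j=0\quad\text{for each }j.\tag{5.7}$$

The first identity follows from Eq. (5.5) by partial integration. In the second, terms with $j\in S$ are total derivatives. The other terms vanish because $\Delta(\xi_S)\Delta(\xi_{S^c})$ has degree $3k$ in $\xi_j$.

Next, we call the levels $a_1,a_{M+2},a_{2M+3},\dots$ separators. The $M$ levels between two successive separators form a block $b$. Mapping the interval between these separators affinely onto $[0,1]$ gives the block coordinates $\xi^{(b)}$. In Appendices D and E, we use additional randomness to select a set of *free* blocks with two properties:

- Given this set and all levels outside the free blocks, the $\xi^{(b)}$ of the free blocks are independent and uniform on $B$.
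- The mean number of free blocks is at least a positive constant times $N$, for large $N$.

The second ensemble is defined by multiplying the probability measure by

$$\prod_{b\ \mathrm{free}}\big(1+\psi(\xi^{(b)})\big).\tag{5.8}$$

This factor is non-negative and has conditional mean $1$.

For (i), condition on the set of free blocks and on all other levels. The family of functions $\varphi$ is preserved, up to constant factors, by increasing affine maps. By Eq. (5.7), the difference of the two conditional measures therefore annihilates $Z$. Lemma 2 applies, and we average over the conditioning.

For (ii), expand the product (5.8) and consider one term of $O$. It involves a window of $M+2$ consecutive levels. Every correction to its average contains a factor $\psi(\xi^{(b)})$ for some free block $b$.

If the window omits a level of this block, the correction vanishes by the second identity in Eq. (5.7). Otherwise, the window consists of the block and its separators, or is displaced from this position by one level. In the displaced case, one of the inequalities (5.4) is violated for the window, and the term is zero. Only the aligned windows remain. Hence the average of $O$ increases by

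$$\frac{\langle\text{number of free blocks}\rangle}{N}\;\frac1{|B|}\int\psi^2\,d\xi ,$$

which is bounded below by a positive constant. ∎

Property (i) is exact for every $N$. Consequently, all unfolded correlation functions up to order $k$ coincide too, whenever the limit $N\to\infty$ exists. In particular, Guhr's two level function for the transition from Poisson regularity to the GUE is reproduced, for all values of the transition parameter, by an initial condition that is not Poisson.

## 6 Summary and Discussion

We studied the transition toward chaos as a means of determining its own initial condition. For non-degenerate spectra, and up to congruence, the results are as follows.

| Initial condition | GOE | GUE | GSE |
|---|---|---|---|
| Single spectrum | determined by $K$ or $P$ | determined by $K$ or $P$; one coupling suffices for $K$ | determined by $K$ |
| Finite mixture | determined by $K$ or $P$ | no fixed order suffices | no fixed order suffices |
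| General ensemble | no fixed order suffices | no fixed order suffices | no fixed order suffices |

The Gaussian perturbation thus adds information to the form factor: it resolves every homometric ambiguity of a finite non-degenerate spectrum. For mixtures, the decisive quantity is the exponent $\beta/2$. If it is an integer, the generating function is rational and obeys linear relations among finitely many spectra. For the GOE, branch points rule such relations out, but differential relations survive and lead to Theorem 6.

Theorems 1 to 3 are uniqueness statements for finite $N$ and exact data on the original energy scale. We have proved no stability estimate, and we make no claim about their unfolded limit. We also leave open whether one prescribed coupling always suffices for the GOE and the GSE, and whether the spacing distribution suffices for the GSE. The most interesting extension concerns periodic spectra. They have no largest difference, so a resolution of their homometric ambiguities would need a new argument.

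## Appendix

The repulsion coefficient is computed in Appendix A, and the diffusion identity is checked in Appendix B. Appendix C contains the derivation of Eq. (5.2). The free blocks are constructed in Appendix D, using an estimate proved in Appendix E.

## A Repulsion Coefficient

Let $f(r)$ be the density of the differences $x_i-x_j$, summed over $i\ne j$. Its two-sided Laplace transform is $K-N$. We invert Eq. (2.9) term by term, substitute $p=d/2+st$, and shift the contour to $p=\mathrm i\sigma$. A pair with difference $d$ contributes

$$\frac{1}{\pi td}\,e^{-d^2/4t+dr/2t}\int_{-\infty}^\infty e^{-\sigma^2/t}\,\sigma\sin\frac{\sigma r}{t}\;V_{ij}(-\sigma^2)\,d\sigma .$$

Combining the pairs $(i,j)$ and $(j,i)$ gives

$$f(r)=\sum_{d>0}\frac{2e^{-d^2/4t}}{\pi td}\,\sinh\frac{dr}{2t}\int_{-\infty}^\infty e^{-\sigma^2/t}\,\sigma\sin\frac{\sigma r}{t}\;V_d(-\sigma^2)\,d\sigma .\tag{A.1}$$

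This is the finite-$N$ counterpart of Eq. (3.42) of Ref. [8].

For $r>0$, the difference $f(r)-P(r,t)$ counts pairs with a further level between them. At fixed $t$, the joint density of the levels is at most a constant times $\Delta(x)^2e^{-|x|^2/4t}$. This difference is therefore $O(r^7)$, and

$$\omega(t)=\frac1{\pi t^3}\sum_{d>0}e^{-d^2/4t}\int_{-\infty}^\infty\sigma^2e^{-\sigma^2/t}\,V_d(-\sigma^2)\,d\sigma .$$

The Gaussian integrals yield Eq. (3.2).

## B Diffusion Identity

Put $g_\mu=\sum_j(z_\mu-a_j)^{-1}$ and $h_\mu=\sum_j(z_\mu-a_j)^{-2}$. Partial fractions give

$$\frac1Z\sum_j\partial_j^2Z=\sum_\mu\kappa_\mu(\kappa_\mu-1)h_\mu-2\sum_{\mu\ne\mu'}\frac{\kappa_\mu\kappa_{\mu'}\,g_\mu}{z_\mu-z_{\mu'}},$$

$$\frac{2\theta}Z\sum_{i\ne j}\frac{\partial_iZ}{a_i-a_j}=-\theta\sum_\mu\kappa_\mu(g_\mu^2-h_\mu).$$

On the other hand,

$$\frac1Z\frac{\partial Z}{\partial z_\mu}=\kappa_\mu g_\mu,\qquad\frac1Z\frac{\partial^2Z}{\partial z_\mu^2}=\kappa_\mu^2g_\mu^2-\kappa_\mu h_\mu .$$

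It follows that

$$2(\mathcal L-\mathcal D)Z=Z\sum_\mu(\kappa_\mu-1)(\kappa_\mu+\theta)\,h_\mu .$$

This vanishes, because every exponent is $1$ or $-\theta$.

## C Lorentzian Averages

Let $a$ be non-degenerate, and put $Q(z)=\prod_l(z-a_l)$ and $w=2\mathrm iy$. We evaluate

$$I=\int_{-\infty}^\infty\Big[\prod_j\frac{(x-a_j)^2-(u+w/2)^2}{(x-a_j)^2-w^2/4}-1\Big]dx$$

in two ways. Expanding the product gives the first expression below, and summing the residues at $x=a_j+w/2$ gives the second:

$$I=\sum_{n=1}^N\big(-u(w+u)\big)^nJ_n=2\pi\mathrm i\sum_j\frac{Q(a_j+w+u)\,Q(a_j-u)}{Q'(a_j)\,Q(a_j+w)} .\tag{C.1}$$

By the same residue calculation, each $J_n$ is rational in $w$, with at most simple poles at $w=0$ and at the differences $d=a_i-a_j$. Moreover, $J_1=2\pi\mathrm iN/w$, and $J_n=O(w^{1-2n})$ at infinity.

The right hand side of Eq. (5.2) therefore vanishes at infinity and has no pole at $w=0$. It equals

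$$-\frac{w(w+2u)}{2\pi\mathrm i\,u^2(w+u)^2}\,\big(I+u(w+u)J_1\big).$$

By Eq. (C.1), the pair $(i,j)$ contributes $-2\pi\mathrm i\,u^2(1+u/d)^2\,V_{ij}(p^2)$ to the residue of $I$ at $w=d$. Its contribution to the residue of the last expression is thus $(1+2u/d)V_{ij}(p^2)=W_{ij}(u)$. Hence this expression is

$$\sum_{i\ne j}\frac{W_{ij}(u)}{w-a_i+a_j}.$$

Expansion in $1/w$ proves Eq. (5.2).

## D Free Blocks

We use the auxiliary variables of Edwards and Sokal [15]. Let $\gamma=1,2,4$ be the symmetry index of a Gaussian initial ensemble, and put $\gamma=0$ in the Poisson case. Choose $\delta>0$ with $B\subset[\delta,1-\delta]^M$.

Call a block eligible if $\xi^{(b)}\in B$. We condition on the set of eligible blocks and on all levels outside them. Each remaining level then ranges over a fixed interval. For two such levels $a<a'$ in different blocks, with lower interval endpoints $a_0$ and $a_0'$, we write

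$$\log(a'-a)=\log\frac{(a'-a_0)(a_0'-a)}{a_0'-a_0}+\int_{a_0}^a\int_{a_0'}^{a'}\frac{dy'\,dy}{(y'-y)^2}.$$

The first term is a sum of one-body terms. The conditional density is therefore proportional to

$$\prod_bw_b(\xi^{(b)})\prod_{b<b'}e^{Y_{bb'}},\qquad Y_{bb'}\ge0,\tag{D.1}$$

where $Y_{bb'}$ is $\gamma$ times the sum of the double integrals. All other blocks lie beyond the separators of $b$. Integrating over that whole region gives

$$\sum_{b'\neq b}\sup Y_{bb'}\le2\gamma M^2\log(1/\delta)=:Y_0 .\tag{D.2}$$

Let $m_b=\min_Bw_b$. Given all levels, make the following independent choices. Mark each eligible block with probability $1-m_b/w_b$, where blocks with $m_b=0$ are always marked. Join each pair of eligible blocks by a bond with probability $1-e^{-Y_{bb'}}$. An eligible block is *free* if it is unmarked and has no bond.

In the joint weight of levels, marks and bonds, an unmarked block contributes $m_b$ and an absent bond contributes $1$. This weight does not depend on the coordinates of the free blocks. These coordinates are thus conditionally independent and uniform on $B$, which is the first property required in Section 5.2.

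Let $q_b$ be the density of $\xi^{(b)}$ given all levels outside the block $b$. Call $b$ good if

$$\Lambda^{-1}\le q_b\le\Lambda\quad\text{on }B,\tag{D.3}$$

where $\Lambda$ is a constant independent of $N$. On $B$, the density $q_b$ is proportional to $w_b\exp(\sum_{b'}Y_{bb'})$. For a good eligible block, Eq. (D.2) thus gives $m_b/w_b\ge\Lambda^{-2}e^{-Y_0}$. Such a block has no bond with probability at least $e^{-Y_0}$. Since a good block is eligible with conditional probability at least $|B|/\Lambda$, we obtain

$$\operatorname{Prob}(b\text{ free})\ge|B|\,\Lambda^{-3}e^{-2Y_0}\operatorname{Prob}(b\text{ good}).$$

It remains to choose $\Lambda$ so that the mean number of good blocks is proportional to $N$. In the Poisson case, take an interval on which the probability density lies between two positive constants. On average it contains a fixed fraction of the levels. Every block with both separators in it is good, for a suitable $\Lambda$. The Gaussian case follows.

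## E Good Blocks in the Gaussian Ensembles

After rescaling, the ordered levels have a density proportional to $\Delta(a)^\gamma e^{-|a|^2/2}$. A group $G$ of $n\geq2$ consecutive levels, with mean $\bar a$, moves in the potential

$$U(y)=\frac{y^2}2-\gamma\sum_{l\notin G}\log|y-a_l| .$$

This potential is convex on the interval available to the group. Partial integration with respect to dilations of the group about $\bar a$ gives

$$\Big\langle\sum_{j\in G}(a_j-\bar a)\,U'(a_j)\Big\rangle=n-1+\gamma\binom n2 .$$

There are no boundary terms, since the density vanishes at collisions. The sum on the left equals $n^{-1}\sum_{i<j}(a_j-a_i)(U'(a_j)-U'(a_i))$, in which all terms are non-negative. For the extreme levels $a_\pm$ of the group, it follows that

$$\big\langle(a_+-a_-)\big(U'(a_+)-U'(a_-)\big)\big\rangle\le C_n,\tag{E.1}$$

uniformly in $N$ and in the position of the group.

For $n=2$, the quantity in Eq. (E.1) is at least $\gamma r^2/(r'(r+r'))$, where $r$ is the spacing of the pair and $r'$ either adjacent spacing. Ratios of neighboring spacings are therefore uniformly bounded in probability. In particular, the block coordinates satisfy

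$$\operatorname{Prob}(\xi_1\le\varepsilon)+\operatorname{Prob}(1-\xi_M\le\varepsilon)\longrightarrow0\qquad(\varepsilon\to0),\tag{E.2}$$

uniformly in $N$ and $b$.

Now let $G$ consist of a block and its two separators, and put $\widetilde U(\xi)=U(a_-+(a_+-a_-)\xi)$. Then

$$q_b(\xi)\propto\Delta(\xi)^\gamma\prod_j\xi_j^\gamma(1-\xi_j)^\gamma\,e^{-\widetilde U(\xi_j)} .\tag{E.3}$$

By Eq. (E.1), the non-negative variable $\widetilde U'(1)-\widetilde U'(0)$ has a bounded mean.

Partial integration in Eq. (E.3), with respect to dilations about $\xi=0$, shows that the conditional mean of $\sum_j\xi_j\widetilde U'(\xi_j)$ is at most $C'=M+\gamma\binom{M+1}2$. If $\widetilde U'(0)\ge L>0$, convexity then bounds the conditional mean of $\xi_1$ by $C'/L$. Markov's inequality gives

$$\operatorname{Prob}\big(\widetilde U'(0)\ge L\big)\le2\operatorname{Prob}(\xi_1\le2C'/L).$$

By Eq. (E.2), this is uniformly small for large $L$. By symmetry, so is the probability that $\widetilde U'(1)\le-L$.

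We can thus fix $L$ such that, with probability at least $1/2$,

$$\widetilde U'(0)<L,\qquad\widetilde U'(1)>-L,\qquad\widetilde U'(1)-\widetilde U'(0)\le L .$$

On this event, $|\widetilde U'|\le2L$ on $[0,1]$. Equation (E.3) then implies Eq. (D.3), with $\Lambda$ depending only on $k$, $\gamma$ and $B$. Every block is therefore good with probability at least $1/2$, which completes the proof of Theorem 6.
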